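# Semi-Random Matrix Sensing from the Null Space Property Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix sensing asks for a rank-$r$ matrix $X^*\in\mathbb R^{d\times d}$ given $n$ measurements $b_i=\langle A_i,X^*\rangle$. Gao and Cheng [GC23] solved it in time $\widetilde O(nd^{\omega+1}r\log(1/\epsilon))$ when a hidden subset of the $A_i$ is Gaussian and the others are adversarial. Their algorithm needs some reweighting of the input to satisfy the Restricted Isometry Property (RIP).

We remove this requirement and lower the running time. We assume only a quantitative null space property, the condition under which nuclear norm minimization succeeds. The adversary may therefore also replace the sensing matrices by arbitrary linear combinations with the same span, so that no Gaussian matrix remains in the input.

For $n=\widetilde O(dr)$, our algorithm runs in time $\widetilde O(nd^2\log(1/\epsilon)+n^\omega)$, essentially the cost of reading the input and solving one linear system. For every $n$, it is faster than [GC23] by a factor of at least $d^{3/4-o(1)}r$ at the current bound on $\omega$. After a preprocessing step that does not look at $b$, it recovers each matrix in nearly linear time, again for every $n$.

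## 1 Introduction

In matrix sensing, we observe $b=\mathcal A[X^*]=(\langle A_i,X^*\rangle)_{i=1}^n$ and must reconstruct the low-rank matrix $X^*\in\mathbb R^{d_1\times d_2}$. Let $d=\max(d_1,d_2)$. The classical solution [RFP10] is the convex program

$$\min_X\|X\|_*\quad\text{subject to}\quad\mathcal A[X]=b. \tag{1}$$

Faster methods typically assume RIP, and extra measurements can break them. This motivates the **semi-random** model of [GC23], where an adversary appends arbitrary sensing matrices to an RIP family and all measurements remain correct. Their algorithm works whenever some reweighting of the input satisfies RIP, a condition called **wRIP**.

Program (1) tolerates much more, because its success depends only on the kernel of $\mathcal A$. Consider a **mixing adversary**, who sees Gaussian matrices $G_1,\dots,G_m$ and presents any list $A_1,\dots,A_n$ whose span contains them. This adversary cannot harm (1), but easily destroys wRIP.

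For example, take $A_1=G_1$ and $A_i=G_1+tG_i$ for $i\ge2$, with $t\to0$. On a unit rank-one matrix orthogonal to $G_1$, every measurement is $O(t)$. On one aligned with $G_1$, every measurement is $\Omega(1)$. So no reweighting has a bounded RIP constant. In this paper we show that the full robustness of (1) is nevertheless compatible with a fast first-order algorithm.

### 1.1 Our Contributions

- **Replace wRIP by the null space property.** We need no isometry, no bound on $\|A_i\|_2$ and no bound on $\|X^*\|_F$. We also handle approximately low-rank matrices. Up to a constant factor in the rank, every decoder with our stability guarantee needs our assumption.
- **Recover in the time of one linear system solve.** We achieve this when $n=\widetilde O(dr)$, and show that any algorithm for the mixing model must be able to solve such a system. For larger $n$ we still improve on [GC23] polynomially.
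- **Preprocess the input once.** Reweighting to RIP in advance appears intractable [GC23]. We identify a weaker normal form that can always be computed and that permits recovery in nearly linear time.

The Gaussian case follows, and Theorem 3.1 is the general statement. Let $N\le\min(n,d^2)$ be the dimension of the span of the $A_i$. The matrix multiplication exponent is now known to be at most $9/4$ [Ope26, Pas26].

**Theorem 1.1 (Matrix Sensing against a Mixing Adversary).** *Let $\operatorname{rank}(X^*)\le r$. Suppose the span of $A_1,\dots,A_n$ contains $Cdr$ hidden matrices with i.i.d. standard Gaussian entries, where $C$ is a large constant. With high probability, we can compute $X$ with $\|X-X^*\|_F\le\epsilon\|X^*\|_F$:*

1. *in time $\widetilde O(nd^2\log(1/\epsilon)+n^\omega)$, if $n=\widetilde O(dr)$;*
2. *in time $\widetilde O\big(nd^2+(N^{5/4}d^{7/4}+N^2d^{1/2})\,d^{o(1)}\log(1/\epsilon)\big)$, for every $n$;*
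3. *in time $\widetilde O(Nd^2\log(1/\epsilon))$, for every $n$, after preprocessing $\mathcal A$ alone in time $\widetilde O(nd^2+N^{\omega-1}d^2)$.*

The first bound is nearly linear for $r\le d^{0.59}$. Ignoring logarithms, the second never exceeds $nd^{5/2+o(1)}$, whereas the bound of [GC23] is $nd^{13/4}r$ at $\omega=9/4$.

### 1.2 Overview of Our Techniques

We replace $\mathcal A$ by a preconditioned operator $\mathcal B=T\mathcal A$. The null space property then makes $\|X\|_*+\|\mathcal B[X]-Tb\|_2$ grow linearly away from $X^*$. Minimizing this function to constant accuracy on a ball therefore halves the error. An accelerated method does so in $\widetilde O(\sqrt d)$ steps, but exact gradients would cost one pass over the input per step. The **halving algorithm** instead calls a randomized **gradient oracle**.

Writing down $\mathcal B$ is expensive, so our first two oracles sample *entries* of the sensing matrices. The first tracks the residual $\mathcal B[X]-Tb$ by sampling its increments. The tracking error is correlated with the iterates, but its total effect telescopes to a single term.

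The second oracle uses a **balanced** preconditioner, for which $\sum_iB_iB_i^\top$ and $\sum_iB_i^\top B_i$ have norm $\widetilde O(N)$. We obtain one by repeatedly halving the subspace on which these sums are large. Balance controls the effect of the tracking error in spectral norm. Combined with occasional exact evaluations, it reduces the sampling work to about $(N/dr)^{1/4}$ passes.

Finally, a random rotation of a balanced operator gives every sensing matrix polylogarithmic spectral norm. Once these matrices are stored, the third oracle needs to sample only $\widetilde O(N)$ of them.

### 1.3 Related Work

**Semi-random recovery:** The closest work is [GC23], which builds on the sparse recovery algorithm of [KLL+23]. We keep their error-halving outer loop. Semi-random matrix completion is studied in [CG18, KLL+24]. All of these algorithms reweight individual measurements.

**Solving the convex program:** The interior point method of [JKL+20] solves (1) in time $\widetilde O(\sqrt d\,(Nd^2+N^\omega)\log(1/\epsilon))$. A recent solver [SDP26] improves on this in most regimes and takes time $d^{13/4+o(1)}$ for $n=\Theta(d)$, where we take $\widetilde O(d^3)$. At the other extreme $N=\Theta(d^2)$, our second bound matches that of [HJS+22]. These solvers handle general semidefinite programs. Under the null space property, iteratively reweighted least squares converges linearly, solving a new least squares problem in each iteration [KMS26].

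**Sharpness and restarts:** Restarting a first-order method on a sharp penalized version of (1) is an idea from [Col21, DW23]. The rates there depend on the conditioning of $\mathcal A$, which our adversary controls.

**Origins of our tools:** Our iteration is accelerated stochastic mirror descent [Lan12], with noise proportional to the residual as in [WS21, IJLL23]. The averaged Bregman anchor comes from [AM22], recursive estimation from [NLST17], and sampling from a difference from [CJST19]. Entry sampling for semidefinite programs appears in [dAs11]. Preconditioning before a stochastic method appears in [DLS18, NR23]. Balancing is a matrix analogue of the John ellipsoid [CCLY19]. Randomized Hadamard transforms are due to [AC09], and their use for adaptive norm queries to [CN22].

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{S_p}$ for the nuclear, Frobenius, spectral and Schatten-$p$ norms. The best rank-$r$ approximation of $V$ is $V_{(r)}$, and $\mathcal A^*[y]=\sum_iy_iA_i$. For an integer $1\le s\le r\le\min(d_1,d_2)$, let

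$$\|V\|_\circ=\max\{\|V\|_*,\ \sqrt s\,\|V\|_F\}.$$

We write $\widetilde M\approx M$ if $M\preccurlyeq\widetilde M\preccurlyeq3M$. The notation $\widetilde O$ hides factors polylogarithmic in $n,d,1/\delta,1/\gamma$ and $\log(1/\epsilon)$, and $\widetilde O_\gamma$ also hides $\operatorname{poly}(1/\gamma)$.

Fix $\omega\in(2,5/2]$ such that $k\times k$ matrices can be multiplied in time $O(k^\omega)$. Any $\omega>9/4$ qualifies. We count real arithmetic operations. As in [GC23], an SVD is treated as exact and costs $\widetilde O(k^\omega)$, and a one-dimensional convex search is treated as exact and costs $\widetilde O(1)$ evaluations.

### 2.2 Definitions

**Definition 2.1 (wRIP [GC23]).** $\mathcal A$ satisfies $(r',L)$-wRIP if there is a probability vector $w$ such that $\frac1L\|X\|_F^2\le\sum_iw_i\langle A_i,X\rangle^2\le L\|X\|_F^2$ whenever $\operatorname{rank}(X)\le r'$. We omit their additional condition $\|A_i\|_2\le\rho$.

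**Definition 2.2 (Null Space Property).** For $\gamma\in(0,1]$, $\mathcal A$ satisfies $(r,s,\gamma)$-NSP if

$$\|V-V_{(r)}\|_*-\|V_{(r)}\|_*\ge\gamma\|V\|_\circ\qquad\text{for all }V\in\ker\mathcal A.$$

This holds for some $\gamma>0$ exactly when (1) recovers every matrix of rank at most $r$ [FR13, Theorem 4.40]. It implies $N\ge dr$, since the matrices supported on $r$ fixed rows, or on $r$ fixed columns, meet the kernel only in $0$.

**Definition 2.3 (Preconditioner).** Let $\mathcal A$ consist of $N$ linearly independent matrices, and let $\mathcal B=T\mathcal A$ have sensing matrices $B_i=\sum_jT_{ij}A_j$. For $\lambda\ge1$, we call $T$ a $\lambda$-preconditioner if for every $V$:

- **(P1)** some $W$ satisfies $\mathcal A[W]=\mathcal A[V]$ and $\|W\|_\circ\le\frac12\|\mathcal B[V]\|_2$;
- **(P2)** $\|\mathcal B[V]\|_2^2\le\lambda d\|V\|_F^2$.

It is **balanced** if it is square and both $\sum_iB_iB_i^\top$ and $\sum_iB_i^\top B_i$ have spectral norm at most $\lambda N$. It is **flat** if it has at most $2N$ rows and $\|B_i\|_2^2\le\lambda$ for all $i$.

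### 2.3 Cited Results

Let $p'=2+\ln d$ and $p=p'/(p'-1)$, so that $\|V\|_*\le e\|V\|_{S_p}$ and $\|V\|_{S_{p'}}\le e\|V\|_2$.

**(F1)** [BCL94] The function $\frac12\|\cdot\|_{S_p}^2$ is $(p-1)$-strongly convex in $S_p$, and $\frac12\|\cdot\|_{S_{p'}}^2$ is $(p'-1)$-smooth in $S_{p'}$. Hence matrix martingale differences satisfy $\mathbb E\|\sum_i\xi_i\|_2^2\le e^2p'\sum_i\mathbb E\|\xi_i\|_2^2$.

**(F2)** [Tro16] Let $\bar S$ be the average of $\ell$ independent copies of a random matrix $S$. If $\|S\|_2\le M$ and $\|\mathbb ESS^\top\|_2,\|\mathbb ES^\top S\|_2\le v$, then $\mathbb E\|\bar S-\mathbb ES\|_2^2=\widetilde O(v/\ell+M^2/\ell^2)$.

**(F3)** [Pin94, Tro12] For independent uniform signs, $\Pr[\|\sum_i\pm x_i\|^2>t\sum_i\|x_i\|^2]\le2e^{-t/2}$ in any Euclidean space. Also $\Pr[\|\sum_i\pm B_i\|_2^2>tv]\le2de^{-t/2}$ if $\|\sum_i B_iB_i^\top\|_2,\|\sum_i B_i^\top B_i\|_2\le v$.

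**(F4)** [Tro12] Consider a sum of independent PSD $a\times a$ matrices of norm at most $1/t$ whose mean has spectrum in $[0.9,1]$. The sum has spectrum in $[\frac12,\frac32]$ except with probability $2ae^{-\Omega(t)}$.

**(F5)** [CN22, Theorem 1.1] Let $H$ be the $\beta\times\beta$ Hadamard sign matrix. Let $u_1,\dots,u_{m\beta}$ be the rows of $HD_1,\dots,HD_m$, where the $D_j$ are independent diagonal standard Gaussian matrices. Fix a 1-Lipschitz function $f$, and let $m\ge C\log^5(10\beta)\log(1/\delta)$. With probability $1-\delta$, for all unit vectors $x$, the average of $f(\langle u_k,x\rangle)$ is within $0.1$ of $\mathbb E_{g\sim\mathcal N(0,1)}f(g)$.

**(F6)** With high probability, a maximal linearly independent subset of the $A_i$ can be found in time $\widetilde O(nd^2+N^\omega)$ [CKL13]. For this subset, some $\widetilde\Gamma\approx\mathcal A\mathcal A^*$ can be found in time $\widetilde O(Nd^2+N^\omega)$ [Tro11].

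## 3 Semi-Random Matrix Sensing under NSP

Algorithm 1 has three variants, (a), (b) and (c), which differ in the preconditioner and the gradient oracle.

> **Algorithm 1: NullSpaceSensing$(\mathcal A,b,s,\gamma,\epsilon,\delta)$**
>
> 1. *Preprocessing.* Keep $N$ linearly independent sensing matrices. Compute $T$ by Lemma 5.1. In variants (a) and (b), prepare the samplers of Lemma 5.2.
> 2. Restrict $b$ to the retained indices. Set $X_0=0$, $R_0=2\|Tb\|_2/\gamma$ and $k^*=\lceil\log_2(2\sqrt{\lambda d}/(\gamma\epsilon))\rceil$. If $R_0=0$, return $0$.
> 3. For $0\le k<k^*$, run Algorithm 2 on $(X_k,R_k)$ independently $\lceil\log_2(2k^*/\delta)\rceil$ times. Let $X_{k+1}$ be the output minimizing $\|X\|_*+\|\mathcal B[X]-Tb\|_2$, and set $R_{k+1}=R_k/2$.
> 4. Return $X_{k^*}$.

**Theorem 3.1 (Matrix Sensing under NSP).** *Suppose $\mathcal A$ satisfies $(r,s,\gamma)$-NSP. Let $X^*$ be any matrix, let $b=\mathcal A[X^*]$, and let $\epsilon,\delta\in(0,\frac12)$. With probability at least $1-\delta$, Algorithm 1 outputs $X$ with*

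$$\|X-X^*\|_\circ\le\epsilon\|X^*\|_F+\frac{48}{\gamma}\|X^*-X^*_{(r)}\|_*.$$

*Line 1 does not use $b$ and takes time $\widetilde O(nd^2+t_{\rm pre})$. The remaining lines take time $\widetilde O_\gamma(t_{\rm run}\log(1/\epsilon))$, where:*

| Variant | $t_{\rm pre}$ | $t_{\rm run}$ |
|---|---|---|
| (a) | $N^\omega$ | $Nd^2\cdot\frac{N}{ds}$ |
| (b) | $N^\omega+Nd^2(N/d)^{\omega-2}$ | $Nd^2\left(\frac N{ds}\right)^{1/4}+N^2\sqrt{d/s}$ |
| (c) | $N^{\omega-1}d^2$ | $Nd^2$ |

The next lemma shows that this theorem covers the setting of [GC23].

**Lemma 3.2 (wRIP $\Rightarrow$ NSP).** *Suppose the span of the $A_i$ contains a family satisfying $(r',L)$-wRIP with $r'\ge9(L+1)^2r$. Then $\mathcal A$ satisfies $(r,r,\frac13)$-NSP.*

The analysis in [GC23, Lemma 5.1] uses wRIP of a larger order than this. Their general running time is $\widetilde O(nd^\omega r\rho^2L^4\log(1/\epsilon))$, and testing wRIP on the standard basis matrices shows that $\rho^2\ge d/L$. Variant (b) is thus polynomially faster throughout their setting, with no dependence on $\rho$ or $L$.

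*Proof of Theorem 1.1.* The hidden matrices satisfy $(81r,2)$-wRIP with uniform weights, with high probability [CP11, Theorem 2.3]. By Lemma 3.2, Theorem 3.1 applies with $s=r$ and $\gamma=\frac13$. Variants (a), (b) and (c) give the three claims. For the second, let $\omega\to9/4$ and use $N^{9/4}\le N^2d^{1/2}$. ∎

Both the assumption and the linear system solve are needed, in the following sense.

**Proposition 3.3.**

1. *Suppose some decoder achieves $\|X-X^*\|_F\le C\|X^*-X^*_{(r)}\|_*/\sqrt r$ for all $X^*$, where $C\ge1$. Then $\mathcal A$ satisfies $(r_0,r_0,\frac13)$-NSP for every positive integer $r_0\le r/(9C^2)$.*
2. *Solving an arbitrary nonsingular $dr\times dr$ linear system to relative error $\epsilon$ reduces, in time $O(d^3r)$, to the problem of Theorem 1.1 with $n=O(dr)$.*

The proof of Theorem 3.1 is organized as follows.

- Section 4 shows that a valid gradient oracle suffices to halve the error. Appendix A contains the proofs and completes Theorem 3.1.
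- Section 5 constructs the preconditioners and the oracles. The proofs are in Appendix B.
- Appendix C proves Lemma 3.2 and Proposition 3.3.

## 4 Algorithm for Halving the Error

Fix a $\lambda$-preconditioner, an estimate $X_{\rm in}$ and a radius $R$. We use coordinates $X=X_{\rm in}+RZ$ and set

$$Z^*=\frac{X^*-X_{\rm in}}R,\qquad c=\frac{Tb-\mathcal B[X_{\rm in}]}R=\mathcal B[Z^*],$$

$$h(Z)=\|X_{\rm in}/R+Z\|_*,\qquad\phi(Z)=h(Z)+\|\mathcal B[Z]-c\|_2.$$

Let $\zeta=2\|X^*-X^*_{(r)}\|_*$.

**Lemma 4.1 (Sharpness).** *Under $(r,s,\gamma)$-NSP, every $Z$ satisfies $\gamma\|Z-Z^*\|_\circ\le\phi(Z)-\phi(Z^*)+\zeta/R$.*

We minimize $\phi$ over $\mathcal Z=\{Z:\|Z\|_\circ\le1\}$ with the mirror map

$$\psi(Z)=\tfrac12e^2p'\|Z\|_{S_p}^2+\tfrac s2\|Z\|_F^2.$$

By (F1), its Bregman divergence satisfies $D(Z,Z')\ge\frac12\|Z-Z'\|_\circ^2$. On $\mathcal Z$ we have $D(Z,0)\le\Psi:=4p'$. By (P2), $\|\mathcal B[V]\|_2\le\Lambda\|V\|_\circ$ for $\Lambda=\sqrt{\lambda d/s}$. We choose

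$$\alpha=\frac\gamma8,\qquad\mu=\frac4\alpha,\qquad K=\left\lceil\frac{2048\,\Psi\Lambda}{\alpha^2}\right\rceil,\qquad\eta=\frac{16\Psi}{\alpha K^2},\qquad m_t=\frac{t(t+1)}2.$$

Then $K=\widetilde O_\gamma(\sqrt{d/s})$, and

$$\eta\mu\le\frac1{32\Lambda K}\le\frac1{32\Lambda^2}. \tag{2}$$

The steps are grouped into epochs of length $\tau\ge2$. For step $t$, let $t_0$ be the largest multiple of $\tau$ strictly below $t$, and let $I_t=\{t_0-\tau+1,\dots,t_0\}$. The **anchor** is $\widetilde Z_t=\frac1\tau\sum_{i\in I_t}Z_i$. The proximal term is

$$\Delta_t(Z)=\Big(1-\frac1\tau\Big)D(Z,Z_{t-1})+\frac1{\tau^2}\sum_{i\in I_t}D(Z,Z_i).$$

> **Algorithm 2: HalveError$(X_{\rm in},R)$**
>
> 1. Set $\bar Z_0=0$ and $Z_t=0$ for $t\le0$.
> 2. For $t=1,\dots,K$:
>    - Set $Y_t=(m_{t-1}\bar Z_{t-1}+tZ_{t-1})/m_t$ and pick $H_t\in\partial h(Y_t)$.
>    - Obtain $G_t$ from the gradient oracle.
>    - Set $Z_t=\operatorname{argmin}_{Z\in\mathcal Z}\ \eta t\langle H_t+\mu G_t,Z\rangle+\Delta_t(Z)$.
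>    - Set $\bar Z_t=(m_{t-1}\bar Z_{t-1}+tZ_t)/m_t$.
> 3. Return $X_{\rm in}+R\bar Z_K$.

The function $\Delta_t-\psi$ is affine, and $\psi$ and $\mathcal Z$ are unitarily invariant. So one SVD reduces the computation of $Z_t$ to a convex problem in its singular values, which separates once three scalar multipliers are fixed. Outside the oracle, Algorithm 2 costs $\widetilde O(Nd^2+Kd^\omega)=\widetilde O_\gamma(Nd^2)$, because $\omega\le5/2$ and $N\ge d$.

Write $y_t=\mathcal B[Y_t]-c$ and $\bar y_t=\mathcal B[\bar Z_t]-c$. The oracle estimates $\mathcal B^*[y_t]$.

**Definition 4.2 (Gradient Oracle).** At step $t$, the oracle first fixes a vector $\hat y_t=y_t+e_t$, possibly implicitly. It then draws $G_t$ with conditional mean $\mathcal B^*[\hat y_t]$. It is **valid** if the following hold for some $\kappa\le\Lambda$.

1. Variance guarantee: conditionally on the past, $\mathbb E\|G_t-\mathcal B^*[\hat y_t]\|_2^2\le\kappa\|\hat y_t\|_2^2$.
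2. Tracking guarantee: $\mathcal E\le m_K\big(\frac\alpha4+\frac\mu4\mathbb E\|\bar y_K\|_2^2\big)$, where

$$\mathcal E=\sum_{t=1}^K\mathbb E\Big[\mu t\langle e_t,\mathcal B[Z^*-Z_t]\rangle+8\eta\mu^2\kappa\|te_t\|_2^2-\frac{\|Z_t-\widetilde Z_t\|_\circ^2}{2\eta\tau}\Big].$$

**Lemma 4.3 (Algorithm 2).** *We always have $\bar Z_K\in\mathcal Z$. If $Z^*\in\mathcal Z$ and the oracle is valid, then $\mathbb E\,\phi(\bar Z_K)\le\phi(Z^*)+\alpha$.*

## 5 Oracles for Estimating the Gradient

We begin with the preconditioners. They require only that $N\ge ds$.

**Lemma 5.1 (Preconditioning).** *With high probability, we can compute an $\widetilde O(1)$-preconditioner that is:*

- *(a) square, in time $\widetilde O(Nd^2+N^\omega)$;*
- *(b) balanced, in time $\widetilde O(N^\omega+Nd^2(N/d)^{\omega-2})$;*
- *(c) flat, together with all the matrices $B_i$, in time $\widetilde O(N^{\omega-1}d^2)$.*

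In cases (a) and (b) the $B_i$ are never formed. An exact product with $\mathcal B$ costs $O(Nd^2)$. The next lemma provides cheaper estimates.

**Lemma 5.2 (Entry Sampling).** *Let $T$ be a square $\widetilde O(1)$-preconditioner. After $\widetilde O(Nd^2)$ preprocessing, with high probability the following holds for all $V$, $y$ and $\ell\ge d^{3/2}$. Each procedure below uses fresh randomness and takes time $\widetilde O(N\ell+N^2)$.*

1. *$\mathrm{Forward}(V,\ell)$ returns $\mathcal B[V]+\nu$, where $\mathbb E\nu=0$ and $\mathbb E\|\nu\|_2^2=\widetilde O(Nd/\ell)\|V\|_F^2$. If $T$ is balanced, $\mathbb E\|\mathcal B^*[\nu]\|_2^2$ obeys the same bound.*
2. *$\mathrm{Backward}(y,\ell)$ returns $\mathcal B^*[y]+\xi$, where $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_2^2=\widetilde O(d^2/\ell)\|y\|_2^2$.*

We can now describe the three oracles. The factors hidden in $\widetilde\Theta$ are taken sufficiently large.

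**Oracle (a).** Let $\tau=2$ and $\ell_t=\widetilde\Theta_\gamma(d^{3/2}+Nd/(st))$. Set

$$\hat y_1=-c,\qquad\hat y_{t+1}=\hat y_t+\mathrm{Forward}(Y_{t+1}-Y_t,\ell_t).$$

Return $G_t=\mathrm{Backward}(\hat y_t,\ell)$ with $\ell=\widetilde\Theta(d^{3/2}\sqrt s)$.

**Oracle (b).** Let $\tau=\lceil2(d/s)^{1/2}(ds/N)^{1/4}\rceil$ and $\ell=\widetilde\Theta(d^2/\tau)$. At the start of each epoch, apply $\mathcal B$ exactly to $\bar Z_{t_0}$, $Z_{t_0}$ and the anchor $\widetilde Z$. When an iterate $Z_i$ of the epoch becomes known, estimate $\mathcal B[Z_i]$ once by $\mathcal B[\widetilde Z]+\mathrm{Forward}(Z_i-\widetilde Z,\ell)$. Since

$$m_tY_t=m_{t_0}\bar Z_{t_0}+\sum_{t_0<i<t}iZ_i+tZ_{t-1}, \tag{3}$$

these values give an estimate $\hat y_t$ of $y_t$ by linearity. Return $G_t=\mathrm{Backward}(\hat y_t,\ell)$.

**Oracle (c).** Let $\tau=2$, and let $N'\le2N$ be the number of rows of $T$. Return the average of $N'(\langle B_i,Y_t\rangle-c_i)B_i$ over $\ell=\widetilde\Theta(N\sqrt{s/d})$ independent uniform indices $i\in[N']$.

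**Lemma 5.3 (Correctness and Running Time of the Oracles).** *With the corresponding preconditioner from Lemma 5.1, each oracle is valid. Its total cost in one run of Algorithm 2 is $\widetilde O_\gamma(t_{\rm run})$.*

## 6 Conclusion and Future Work

Fast semi-random matrix sensing needs no restricted isometry, weighted or otherwise. The null space property suffices, and all super-linear work can be done before the measurements arrive.

We have not obtained total time $\widetilde O(nd^2+N^\omega)$ for every $n$. Variant (c) would give this up to subpolynomial factors if the matrix multiplication exponent were $2$. Nor do we claim optimality under wRIP itself, where the reduction in Proposition 3.3 does not apply. Finite precision and noise in $b$, both of which mixing can amplify, are left for future work.

## A Omitted Proofs from Section 4

*Proof of Lemma 4.1.* Let $X=X_{\rm in}+RZ$ and $V=X-X^*$. Take $W$ from (P1), so that $V_0=V-W\in\ker\mathcal A$. Mirsky's inequality gives $\|X^*+V_0\|_*\ge\sum_j|\sigma_j(X^*)-\sigma_j(V_0)|$. Splitting this sum at $j=r$ and applying NSP, we get

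$$\|X-W\|_*\ge\|X^*\|_*-\zeta+\|V_0-(V_0)_{(r)}\|_*-\|(V_0)_{(r)}\|_*\ge\|X^*\|_*-\zeta+\gamma\|V_0\|_\circ.$$

By the triangle inequality and $\gamma\le1$,

$$\gamma\|V\|_\circ\le\|X\|_*-\|X^*\|_*+2\|W\|_\circ+\zeta.$$

Now use $2\|W\|_\circ\le\|\mathcal B[V]\|_2$ and divide by $R$. ∎

*Proof of Lemma 4.3.* The first claim holds because $\mathcal Z$ is convex. Let $F(Z)=h(Z)+\frac\mu2\|\mathcal B[Z]-c\|_2^2-h(Z^*)$. Then $\nabla_t=H_t+\mu\mathcal B^*[y_t]$ is a subgradient of $F$ at $Y_t$. Put $V_t=Z_t-Z_{t-1}$ and $\xi_t=G_t-\mathcal B^*[\hat y_t]$.

**Progress in one step.** The function $h$ is 1-Lipschitz in nuclear norm, and $\bar Z_t-Y_t=tV_t/m_t$. Using $t^2\le2m_t$, we obtain

$$m_tF(\bar Z_t)\le m_t\big(F(Y_t)+\langle\nabla_t,\bar Z_t-Y_t\rangle\big)+2t\|V_t\|_\circ+\mu\Lambda^2\|V_t\|_\circ^2.$$

Consider the affine function $Z\mapsto F(Y_t)+\langle\nabla_t,Z-Y_t\rangle$. At $\bar Z_{t-1}$ it is at most $F(\bar Z_{t-1})$. At $Z^*$ it is at most $-\frac\mu2\|y_t\|_2^2$, because $h$ is convex and $\mathcal B[Z^*-Y_t]=-y_t$. Therefore

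$$m_tF(\bar Z_t)-m_{t-1}F(\bar Z_{t-1})\le-\frac{\mu t}2\|y_t\|_2^2+t\langle\nabla_t,Z_t-Z^*\rangle+2t\|V_t\|_\circ+\mu\Lambda^2\|V_t\|_\circ^2. \tag{4}$$

Since $\Delta_t-\psi$ is affine, the optimality of $Z_t$ gives

$$\eta t\langle H_t+\mu G_t,Z_t-Z^*\rangle\le\Delta_t(Z^*)-D(Z^*,Z_t)-\Delta_t(Z_t). \tag{5}$$

Strong convexity, Jensen's inequality and $\tau\ge2$ give

$$\Delta_t(Z_t)\ge\frac14\|V_t\|_\circ^2+\frac1{2\tau}\|Z_t-\widetilde Z_t\|_\circ^2.$$

**Noise.** Substitute $\nabla_t=H_t+\mu G_t-\mu\xi_t-\mu\mathcal B^*[e_t]$ into (4) and apply (5). The term $\langle\xi_t,Z_{t-1}-Z^*\rangle$ has mean zero, and $|\langle\xi_t,V_t\rangle|\le\|\xi_t\|_2\|V_t\|_\circ$. By (2), the terms involving $V_t$ add up to at most

$$t(2+\mu\|\xi_t\|_2)\|V_t\|_\circ-\frac{\|V_t\|_\circ^2}{8\eta}\le16\eta t^2+4\eta\mu^2t^2\|\xi_t\|_2^2.$$

The variance guarantee gives $\mathbb E\|\xi_t\|_2^2\le2\kappa\,\mathbb E(\|y_t\|_2^2+\|e_t\|_2^2)$. By (2) and $\kappa\le\Lambda$, we have $8\eta\mu^2\kappa t^2\le\mu t/2$. So the first term on the right of (4) cancels the contribution of $\|y_t\|_2^2$.

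**Summation.** In $\sum_t\Delta_t(Z^*)$, each $D(Z^*,Z_i)$ with $i\ge1$ has total coefficient at most $(1-\frac1\tau)+\frac\tau{\tau^2}=1$. The indices $i\le0$ contribute at most $2D(Z^*,0)\le2\Psi$. Summing over $t$, we conclude that

$$m_K\,\mathbb EF(\bar Z_K)\le\frac{2\Psi}\eta+16\eta K^3+\mathcal E.$$

By our choice of parameters, each of the first two terms is at most $m_K\alpha/4$. The tracking guarantee now yields $\mathbb EF(\bar Z_K)\le\frac{3\alpha}4+\frac\mu4\mathbb E\|\bar y_K\|_2^2$. Finally, $\|\bar y_K\|_2\le\frac\mu4\|\bar y_K\|_2^2+\frac\alpha4$, so

$$\phi(\bar Z_K)-\phi(Z^*)\le F(\bar Z_K)-\frac\mu4\|\bar y_K\|_2^2+\frac\alpha4.$$

Taking expectations finishes the proof. ∎

*Proof of Theorem 3.1.* Discarding dependent measurements preserves the kernel. Condition on the success of the preprocessing, which we run with failure probability $\delta/2$.

Consider a round with $\|X_k-X^*\|_\circ\le R_k$ and $R_k\ge8\zeta/\gamma$. By Lemmas 4.1, 4.3 and 5.3, the variable $\phi(\bar Z_K)-\phi(Z^*)+\zeta/R_k$ is nonnegative and has mean at most $\gamma/4$. It is therefore at most $\gamma/2$ with probability at least $\frac12$. Line 3 selects the run that minimizes it. By Lemma 4.1, $\|X_{k+1}-X^*\|_\circ\le R_{k+1}$ except with probability $\delta/(2k^*)$. Assume that no such round fails.

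Applying Lemma 4.1 at $X=0$ gives $\|X^*\|_\circ\le R_0/2+\zeta/\gamma$. There are two cases.

- Suppose $R_k\ge8\zeta/\gamma$ for all $k<k^*$. By induction, the final error is at most $R_{k^*}$. By (P2), $R_0\le2\sqrt{\lambda d}\,\|X^*\|_F/\gamma$, so $R_{k^*}\le\epsilon\|X^*\|_F$.
- Otherwise, let $k$ be the first index with $R_k<8\zeta/\gamma$. Then $\|X_k-X^*\|_\circ\le8\zeta/\gamma$, by induction if $k\ge1$ and by the bound on $\|X^*\|_\circ$ if $k=0$. The remaining rounds move the estimate by at most $2R_k$ in total. The final error is at most $24\zeta/\gamma$.

The running time follows from (F6) and Lemmas 5.1–5.3. ∎

## B Omitted Proofs from Section 5

### B.1 Preconditioning

We first show how to approximate the Gram matrices needed for balancing.

**Lemma B.1.** *Let $(a,b)$ be $(N,d)$ or $(d,N)$. Given $C_1,\dots,C_a\in\mathbb R^{b\times d}$ and $E\in\mathbb R^{b\times b}$, define $\Gamma_{ij}=\langle EC_i,EC_j\rangle$. With high probability we can compute $\widetilde\Gamma\approx\Gamma$ in time $\widetilde O(N^\omega+Nd^2(N/d)^{\omega-2})$.*

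*Proof.* Let $\bar d\in[d,2d)$ be a power of two. Take $d$ rows of the orthogonal Hadamard matrix of order $\bar d$ and multiply them by independent signs. The resulting columns $f_1,\dots,f_{\bar d}$ satisfy $\sum_kf_kf_k^\top=I$, and each $\sqrt{\bar d}f_k$ is a uniform sign vector. Let $Q_k\in\mathbb R^{a\times b}$ have rows $(EC_if_k)^\top$, so that $\Gamma=\sum_kQ_kQ_k^\top$.

Put $t=C\log(2N/\delta)$ and $\ell=\lceil t^3a/d\rceil$. Draw independent sign vectors $g_{kl}\in\{\pm1\}^b$ and output

$$\widetilde\Gamma=\frac2\ell\sum_{k\le\bar d}\sum_{l\le\ell}(Q_kg_{kl})(Q_kg_{kl})^\top.$$

**Correctness.** Work in the range of $\Gamma$ and set $\bar Q_k=\Gamma^{-1/2}Q_k$. This matrix is linear in $f_k$, and $\mathbb E\|\bar Q_k\|_F^2=\operatorname{rank}(\Gamma)/\bar d$. By (F3), with high probability $\|\bar Q_k\|_F^2\le ta/d$ for all $k$. Fix such $f_k$.

The vectors $x_{kl}=\bar Q_kg_{kl}$ satisfy $\frac1\ell\sum_{k,l}\mathbb Ex_{kl}x_{kl}^\top=I$. Replace $x_{kl}$ by zero whenever $\|x_{kl}\|_2^2>t\|\bar Q_k\|_F^2$. By (F3), with high probability no replacement occurs. Since $\|x_{kl}\|_2^2\le b\|\bar Q_k\|_F^2$ always holds, the replacement lowers the mean by at most $2abe^{-t/2}\le0.1$ in norm. Each truncated summand $x_{kl}x_{kl}^\top/\ell$ has norm at most $1/t$, so (F4) gives $\widetilde\Gamma\approx\Gamma$.

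**Time.** Fast Hadamard transforms give all $C_if_k$ in time $\widetilde O(Nd^2)$. The vectors $E^\top g_{kl}$ and the final sum cost $\widetilde O(N^\omega)$. For each $k$, we multiply an $a\times b$ matrix by a $b\times\ell$ matrix. Using square blocks of side $\lceil a/d\rceil$, this costs $\widetilde O(ab(a/d)^{\omega-2})$. Summing over $k$ gives the claim. ∎

*Proof of Lemma 5.1.*

**(a)** Take $\widetilde\Gamma$ from (F6) and set $T=\sqrt{12d}\,\widetilde\Gamma^{-1/2}$. Then $4dI\preccurlyeq\mathcal B\mathcal B^*\preccurlyeq12dI$, which gives (P2). For (P1), let $W$ be the orthogonal projection of $V$ onto the span of the $A_i$. Then $\|W\|_\circ\le\sqrt d\|W\|_F\le\frac12\|\mathcal B[V]\|_2$.

**(b)** For $U\in\mathbb R^{d_1\times k}$ with orthonormal columns, and for $M\succ0$, define

$$(M_U)_{ij}=\frac1k\langle U^\top A_i,U^\top A_j\rangle,\qquad S(M)=\sum_{i,j}(M^{-1})_{ij}A_iA_j^\top.$$

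For a unit vector $x$, we have $x^\top S(M)x=\operatorname{tr}(M^{-1}M_x)$. Hence $S(M)$ is PSD, it decreases as $M$ increases, and

$$\operatorname{tr}(U^\top S(M)U)=k\operatorname{tr}(M^{-1}M_U)\le kN\qquad\text{if }M\succcurlyeq M_U. \tag{6}$$

After padding with zeros, Lemma B.1 approximates both matrices. For $M_U$, take $C_i=A_i$ and $E=U^\top$. For $S(M)$, let $C_j$ stack the $j$-th rows of $A_1,\dots,A_N$, and take $E=M^{-1/2}$. Put $q=\lceil N/d\rceil$, so that $s\le q\le\min(d_1,d_2)$.

> **Algorithm 3: Balance$(\mathcal A)$**
>
> 1. Set $U_0=I_{d_1}$. Let $k_j$ denote the number of columns of $U_j$. For $j=0,1,\dots$:
>    - Compute $\widetilde M_j\approx M_{U_j}$. If $k_j<2q$, leave the loop.
>    - Compute $\widetilde S_j\approx S(\widetilde M_0+\dots+\widetilde M_j)$.
>    - Let $U_{j+1}$ consist of the top $\lfloor k_j/2\rfloor$ eigenvectors of the compression of $\widetilde S_j$ to the range of $U_j$.
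> 2. Repeat line 1 for the matrices $A_i^\top$, starting from $I_{d_2}$.
> 3. Let $M$ be the sum of all $J=O(\log d)$ matrices $\widetilde M_j$ from both loops. Return $T=\sqrt{12J}\,M^{-1/2}$.

The running time follows from Lemma B.1.

**Balance.** By (6), the compression at step $j$ has trace at most $3k_jN$. Its discarded eigenvalues are therefore at most $6N$. By monotonicity, $x^\top S(M)x\le6N$ for every unit vector $x$ in the discarded subspace.

Now let $x$ be a unit vector in the range of the last $U_j$. Then $M_x\preccurlyeq k_jM_{U_j}\preccurlyeq k_jM$ and $\operatorname{rank}(M_x)\le d$. So $x^\top S(M)x\le k_jd\le4N$.

Thus $\mathbb R^{d_1}$ is an orthogonal sum of at most $J$ subspaces, on each of which the quadratic form of $S(M)$ is at most $6N$. The triangle and Cauchy–Schwarz inequalities give $\|S(M)\|_2\le6JN$. Therefore $\sum_iB_iB_i^\top=12J\,S(M)\preccurlyeq72J^2NI$. The second loop gives the same bound for $\sum_iB_i^\top B_i$.

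**Property (P2).** Since $M\succcurlyeq M_{U_0}=\mathcal A\mathcal A^*/d_1$, we have $\mathcal B\mathcal B^*\preccurlyeq12JdI$.

**Property (P1).** Mark the matrices of the second loop by primes, and define the positive definite operator

$$\mathcal H[Y]=\sum_j\frac{U_jU_j^\top Y}{k_j}+\sum_j\frac{YU'_jU_j'^\top}{k'_j}.$$

All $k_j$ and $k'_j$ are at least $q\ge s$, so $\langle Y,\mathcal H[Y]\rangle\le J\min\{\|Y\|_2^2,\|Y\|_F^2/s\}$. The matrix $\bar M=\mathcal A\mathcal H\mathcal A^*$ is the sum of the exact Gram matrices, so $M\approx\bar M$.

Given $V$, put $v=\mathcal A[V]$, $G=\mathcal A^*[\bar M^{-1}v]$ and $W=\mathcal H[G]$. Then $\mathcal A[W]=v$. For every $Y$, Cauchy–Schwarz gives

$$\langle W,Y\rangle^2\le\langle G,\mathcal H[G]\rangle\langle Y,\mathcal H[Y]\rangle=(v^\top\bar M^{-1}v)\,\langle Y,\mathcal H[Y]\rangle.$$

By duality, $\|W\|_\circ^2\le Jv^\top\bar M^{-1}v\le3Jv^\top M^{-1}v=\frac14\|\mathcal B[V]\|_2^2$.

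**(c)** Let $N'\in[N,2N)$ be a power of two. Let $\Phi$ consist of $N$ columns of the orthogonal Hadamard matrix of order $N'$, multiplied by independent signs. Replace the matrix $T$ from (b) by $\Phi T$. Since $\Phi^\top\Phi=I$, this preserves (P1) and (P2).

Each new sensing matrix has the form $N'^{-1/2}\sum_i\pm B_i$. By balance and (F3), all of them have norm $\widetilde O(1)$ with high probability. Forming them is a single matrix product of cost $O(N^{\omega-1}d^2)$, which also dominates the cost of (b) up to logarithms. ∎

### B.2 Entry Sampling

*Proof of Lemma 5.2.*

**Forward.** Let $c_{jk}\in\mathbb R^N$ be the column of $\mathcal B$ belonging to entry $(j,k)$. By (P2), $\sum c_{jk}c_{jk}^\top\preccurlyeq\lambda dI$. During preprocessing, multiply $T$ on the left by a Johnson–Lindenstrauss matrix with $\widetilde O(1)$ rows, and apply the result to $\mathcal A$. This yields numbers $\chi_{jk}$ with $\|c_{jk}\|_2\le\chi_{jk}\le2\|c_{jk}\|_2$. In particular, $\|\chi\|_F^2\le4\lambda dN$.

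For $V\neq0$, draw $\ell$ independent entries from the distribution

$$\pi_{jk}=\frac{V_{jk}^2}{2\|V\|_F^2}+\frac{\chi_{jk}^2}{2\|\chi\|_F^2},$$

and average the unbiased estimates $v=V_{jk}c_{jk}/\pi_{jk}$. To compute the average, combine $\ell$ columns of $\mathcal A$ and apply $T$ once. This takes time $\widetilde O(N\ell+N^2)$.

The first term of $\pi$ gives $\mathbb Evv^\top\preccurlyeq2\lambda d\|V\|_F^2I$. Taking the trace proves the bound on $\mathbb E\|\nu\|_2^2$.

Now suppose $T$ is balanced, and let $S=\mathcal B^*[v]$. For a unit vector $x$, the quantity $\|S^\top x\|_2^2$ is a PSD quadratic form in $v$ with trace $\sum_i\|B_i^\top x\|_2^2\le\lambda N$. Hence $\|\mathbb ESS^\top\|_2\le2\lambda^2dN\|V\|_F^2$, and likewise for $S^\top S$. The AM–GM inequality applied to $\pi_{jk}$ gives $\|v\|_2\le\|V\|_F\|\chi\|_F$. By (P2), $\|S\|_2^2\le4\lambda^2d^2N\|V\|_F^2$. Since $\ell\ge d$, the claim follows from (F2).

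**Backward.** Let $\beta\in[\sqrt d,2\sqrt d)$ be a power of two, and pad all matrices to size $\beta^2\times\beta^2$. Cut every row and every column into $\beta$ segments of length $\beta$. There are $2\beta^3$ segments, and each entry lies in two of them.

Apply (F5) with $f(t)=\min(|t|,1)$, whose Gaussian mean exceeds $0.6$. We obtain $\widetilde O(\beta)$ probe vectors $u_k$ such that, with high probability, for every $x\in\mathbb R^\beta$:

- at least a third of the probes satisfy $|\langle u_k,x\rangle|\ge\frac14\|x\|_2$;
- the average of $\langle u_k,x\rangle^2$ is at most $2\|x\|_2^2$.

The first property holds because the average of $f$ is at least $\frac12$ on unit vectors. The second holds because this average equals $\frac1m\sum_j\|D_jx\|_2^2$, and $\frac1m\sum_jD_j^2\preccurlyeq2I$ by a chi-squared tail bound. Using fast Hadamard transforms, we store the inner product of every probe with every segment of every $A_i$. This takes time $\widetilde O(Nd^2)$.

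Given $y$, compute $z=T^\top y$, so that $G:=\mathcal B^*[y]=\sum_iz_iA_i$. Any entry of $G$, and any probe of a segment $G_I$, can now be evaluated in time $O(N)$. For each segment $I$, draw $O(\log d)$ uniform probes and let $\theta_I^2$ be $16$ times the sum of their squared values. This costs $\widetilde O(Nd^{3/2})$.

Let $\Sigma=\sum_I\theta_I^2$. The second property gives $\mathbb E\Sigma=\widetilde O(\|G\|_F^2)$. By the first, with probability at least $1-1/d$,

$$\theta_I\ge\|G_I\|_2\qquad\text{for all }I. \tag{7}$$

Next we sample an entry. With probability $\frac12$, it is uniform. Otherwise, we choose a segment with probability $\theta_I^2/\Sigma$ and a uniform entry within it. If $\Sigma=0$, we always sample uniformly. Call this distribution $\pi$. Let $S$ be the matrix whose only nonzero entry is $G_{jk}/\pi_{jk}$, at the sampled position. We return the average of $\ell$ independent copies of $S$, which is unbiased for any values of the $\theta_I$.

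Assume (7) and $G\ne0$. For either segment $I$ containing $(j,k)$,

$$\pi_{jk}\ge\frac1{2\beta^4}+\frac{\theta_I^2}{2\beta\Sigma}\ge\frac{\theta_I}{\beta^{5/2}\sqrt\Sigma}.$$

Thus $\|S\|_2^2\le\beta^5\Sigma$. The matrix $\mathbb ESS^\top$ is diagonal with entries $\sum_kG_{jk}^2/\pi_{jk}$. Each of the $\beta$ segments in row $j$ contributes at most $2\beta\Sigma$ to this sum. So $\|\mathbb ESS^\top\|_2\le2\beta^2\Sigma$, and likewise for $S^\top S$. Since $\ell\ge d^{3/2}$, (F2) bounds the conditional mean of $\|\xi\|_2^2$ by $\widetilde O(d\Sigma/\ell)$.

If (7) fails, the uniform part of $\pi$ still bounds the conditional mean of $\|\xi\|_F^2$ by $2\beta^4\|G\|_F^2/\ell$. Altogether, $\mathbb E\|\xi\|_2^2=\widetilde O(d\|G\|_F^2/\ell)$. Finally, $\|G\|_F^2\le\lambda d\|y\|_2^2$ by (P2). ∎

### B.3 The Three Oracles

*Proof of Lemma 5.3.*

**Oracle (a).** By Lemma 5.2, the variance guarantee holds with $\kappa=\sqrt{d/s}\le\Lambda$. Since $Y_1=0$, the errors $e_t$ form a martingale with $e_1=0$. The set $\mathcal Z$ has diameter $2$, so

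$$\sqrt s\,\|Y_{t+1}-Y_t\|_F\le\|Y_{t+1}-\bar Z_t\|_\circ+\|\bar Z_t-Y_t\|_\circ\le8/t.$$

By Lemma 5.2 and the choice of $\ell_t$, for every $t\le K$,

$$\mathbb E\|e_t\|_2^2\le\mathbb E\|e_K\|_2^2\le\sum_{i<K}\widetilde O\Big(\frac{Nd}{s\,\ell_i\,i^2}\Big)\le\frac{\alpha^2}{32}.$$

We have $t\,\mathcal B[Z_t-Z^*]=m_t\bar y_t-m_{t-1}\bar y_{t-1}$. The increment $e_t-e_{t-1}$ is drawn after $\bar y_{t-1}$ is determined, so $\mathbb E\langle e_t,\bar y_{t-1}\rangle=\mathbb E\langle e_{t-1},\bar y_{t-1}\rangle$. The first terms of $\mathcal E$ therefore telescope to

$$-\mu m_K\,\mathbb E\langle e_K,\bar y_K\rangle\le m_K\Big(\mu\,\mathbb E\|e_K\|_2^2+\frac\mu4\mathbb E\|\bar y_K\|_2^2\Big).$$

By (2), $8\eta\mu^2\kappa\le\mu/(4K)$, so the second terms of $\mathcal E$ sum to at most $\frac\mu4m_K\mathbb E\|e_K\|_2^2$. The third terms are nonpositive. Since $\frac54\mu\cdot\frac{\alpha^2}{32}\le\frac\alpha4$, the oracle is valid.

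Its cost is $\widetilde O(N\sum_t\ell_t+KN\ell+KN^2)=\widetilde O_\gamma(N^2d/s)$, where we used $N\ge ds$.

**Oracle (b).** Since $ds\le N\le d^2$, we have

$$2\le\tau\le3(d/s)^{1/2}(ds/N)^{1/4}\le3\sqrt{d/s}.$$

So $\ell\ge d^{3/2}$, and the variance guarantee holds with $\kappa=\tau/3\le\Lambda$.

Fix an epoch with anchor $\widetilde Z$. Let $\nu_i$ be the error of the Forward call for $Z_i$, and let $Q=\sum_t\mathbb E\|Z_t-\widetilde Z\|_\circ^2$, summed over the epoch. By (3),

$$te_t=\sum_{t_0<i<t}a_{ti}\nu_i$$

for deterministic coefficients $0\le a_{ti}\le4$. The $\nu_i$ are martingale differences. Lemma 5.2 and (F1) therefore give

$$\mathbb E\|te_t\|_2^2\le\sigma^2Q\qquad\text{and}\qquad\mathbb E\|\mathcal B^*[te_t]\|_2^2\le\sigma^2Q,$$

where $\sigma^2=\widetilde O(Nd/(s\ell))$. Our choice of $\ell$ ensures $\sigma^2\le N\tau/(81ds)$. Hence $\sigma^2\tau^3\le(d/s)^2\le\Lambda^4$. By (2), the number $x=\eta\mu\sigma\tau^{3/2}$ is at most $1/32$.

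The matrix $Z^*-\widetilde Z$ is fixed when the epoch starts, and $e_t$ has mean zero given the history at that time. So we may replace $Z^*$ by $\widetilde Z$ in the first term of $\mathcal E$. Hölder's inequality for the spectral and nuclear norms, followed by Cauchy–Schwarz, gives

$$\sum_t\mathbb E\langle\mathcal B^*[te_t],\widetilde Z-Z_t\rangle\le\sqrt{\tau\sigma^2Q}\cdot\sqrt Q.$$

Using $\kappa\le\tau$, the contribution of this epoch to $\mathcal E$ is at most

$$\mu\sigma\sqrt\tau\,Q+8\eta\mu^2\tau^2\sigma^2Q-\frac Q{2\eta\tau}=\frac Q{\eta\tau}\Big(x+8x^2-\frac12\Big)\le0.$$

So the oracle is valid. The exact products cost $O(\lceil K/\tau\rceil Nd^2)$. Maintaining (3) as a running sum, the remaining work is $\widetilde O(KN\ell+KN^2)$. The total is $\widetilde O_\gamma\big(Nd^2(N/ds)^{1/4}+N^2\sqrt{d/s}\big)$.

**Oracle (c).** Here $e_t=0$, so $\mathcal E\le0$. A single sample has mean $\mathcal B^*[y_t]$. By flatness, its expected squared spectral norm is at most $N'\lambda\|y_t\|_2^2$. By (F1), the variance guarantee holds with $\kappa=\widetilde O(N/\ell)\le\Lambda$. The cost is $O(K\ell d^2)=\widetilde O_\gamma(Nd^2)$. ∎

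## C Omitted Proofs: From wRIP to NSP

Both proofs use the following observation. Suppose that

$$\|V\|_F\le\frac{\|V\|_*}{3\sqrt r}\qquad\text{for all }V\in\ker\mathcal A. \tag{8}$$

With $s=r$, every such $V$ has $\|V\|_\circ=\|V\|_*$ and $\|V_{(r)}\|_*\le\sqrt r\|V\|_F\le\frac13\|V\|_*$. So $(r,r,\frac13)$-NSP holds.

*Proof of Lemma 3.2.* We use the standard decomposition into blocks, as in [RFP10] and [GC23, Lemma C.1]. Let $V\in\ker\mathcal A$. Split its SVD into consecutive blocks $V^{(1)},V^{(2)},\dots$ of $r'$ singular values each. Then $\|V^{(j+1)}\|_F\le\|V^{(j)}\|_*/\sqrt{r'}$.

Let $|X|_w$ be the square root of the weighted sum in Definition 2.1, taken over the wRIP family. This is a seminorm, and $|V|_w=0$ because the family lies in the span of the $A_i$. Hence

$$\|V^{(1)}\|_F\le\sqrt L\,|V^{(1)}|_w\le\sqrt L\sum_{j\ge2}|V^{(j)}|_w\le L\sum_{j\ge2}\|V^{(j)}\|_F.$$

It follows that $\|V\|_F\le(L+1)\|V\|_*/\sqrt{r'}$, which implies (8). ∎

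*Proof of Proposition 3.3.* The first part is the argument of [CDD09]. Taking $X^*=0$ shows that the decoder outputs $0$ on $b=0$. Taking $X^*=V\in\ker\mathcal A$ then gives $\|V\|_F\le C\|V\|_*/\sqrt r$. This implies (8) with $r_0$ in place of $r$.

For the second part, let $Mx=v$ be the given system. Let $X^*\in\mathbb R^{d\times d}$ hold the entries of $x$ in its first $r$ rows and be zero elsewhere. Its rank is at most $r$, and the equations of the system are $dr$ measurements of $X^*$.

Draw $Cdr$ Gaussian matrices, set their first $r$ rows to zero, and append them with measurement value $0$. Since $M$ is nonsingular, the first $dr$ sensing matrices span all matrices supported on the first $r$ rows. The span of the whole list therefore contains the original Gaussian matrices. Writing down the instance takes time $O(d^3r)$, and the first $r$ rows of the output approximate $x$ to relative error $\epsilon$. ∎
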